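# ToMAToRelay: Multi-Parameter Topological Clustering in Near-Linear Time, and the Limits of Interval Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

The ToMAToMP method of Andrianirina and Carrière clusters a graph that carries several functions. It runs ToMATo along diagonal lines, identifies the clusters of different lines through an interval decomposition (MMA) computed in cubic time, and takes a vote. **We show that interval decompositions cannot play this role in general, and that one can vote without them, over a continuum of lines, in near-linear time.** For two functions on a graph with $n$ vertices and $m$ edges, the clusterings of all diagonal lines are described by $O(m)$ elementary changes, which we compute in time $O(m\log n)$. For any number $p$ of functions, under a prominence gap, clusters have canonical labels, which can be carried between two arbitrary lines in time $O(pn+m\log n)$. In contrast, there are three functions on a five-vertex path whose diagonal barcodes no interval decomposition approximates, and the best achievable error is NP-hard to approximate within any constant factor. With two functions, every method that produces accurate decompositions is discontinuous in the interleaving distance and has quadratic output size in the worst case.

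## 1 Introduction

Topological clustering groups data points according to the prominent peaks of a function. Its standard algorithm, ToMATo [2], is fast and comes with guarantees, but it accepts a single function.

Andrianirina and Carrière [1] extended it to functions $f_1,\dots,f_p$. Every diagonal line of $\mathbb R^p$ turns these into one function, and hence gives one clustering. Their algorithm, ToMAToMP, assigns each point to the cluster that contains it most often. For this to make sense, clusters on different lines need common labels. These are taken from an *MMA decomposition* [3], a family of shapes in $\mathbb R^p$ whose intersections with each line should reproduce the barcode of that line.

**Limitations of ToMAToMP.** The decomposition raises three questions. The first is cost: MMA takes cubic time and uses a grid of lines whose size is exponential in $p$. Running times three to four orders of magnitude above those of ToMATo are reported in [1], where reducing them is the first open problem. The second is existence. MMA is accurate when supplied with *compatible* matchings between lines. These are known to exist for two functions and for interval-decomposable inputs [3], but to our knowledge the general case was open. The third is whether following a bar from line to line really follows a cluster.

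**Contributions.** We answer all three questions.

1. For two functions, we compute the labelled ToMATo clusterings of *all* diagonal lines in time $O(m\log n)$, with no assumption on the data. The same time suffices to find the majority label of every vertex that has one (Theorem 1).
2. For $p$ functions with a prominence gap, we construct canonical labels. We approximate the vote in near-linear time, and $p$ enters the cost only through the size of the input (Theorem 2).
3. We prove that accurate interval decompositions need not exist for $p\ge3$, and that detecting whether they exist is NP-hard. For $p=2$, they cannot be chosen stably and can require quadratic size (Theorem 3). These statements apply to every algorithm, already in homological degree 0.
4. We give an input on which every line returns the same three clusters and ToMAToMP returns two (Proposition 1). Thus conclusion (ii) of [1, Theorem 2] fails as stated. Our labels do not have this defect.

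**Related work.** Rolle and Scoccola [4] study the stability of clustering along a chosen line. Barcodes along many lines are usually obtained from vineyards [7] or from the data structure of Lesnick and Wright [9]. On graphs a vineyard transposition takes logarithmic time [8], but a sweep can involve quadratically many transpositions. The elder-rule staircodes of Cai, Kim, Mémoli and Wang [6] treat one function together with a metric, in time $O(n^2\log n)$. The closest algorithm to ours is that of Luo, Morozov and Scoccola [5], who compute Betti tables and minimal presentations of bifiltered graphs in log-linear time. We use dynamic trees [13] as they do, but our output is the prominent modes, their clusters and their labels.

We also borrow several standard tools: spanning forests with an added root, as for watersheds [14]; offline contraction [15]; mergeable Misra–Gries summaries [16]; and tropical segments [17].

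Monodromy of persistence diagrams was discovered by Cerri, Ethier and Frosini [10], for two functions and lines of varying slope; see [11] for recent work. We realize it with parallel lines and use it as a quantitative obstruction to all interval decompositions. The instability of decompositions into indecomposables is well known [12]. Our instability result is different: it allows any approximate decomposition and holds in the interleaving distance.

**Plan.** Section 2 gives the background. Section 3 presents the algorithm and its guarantees, Section 4 the impossibility results, and Section 5 some open questions. The theorems are proved in the appendices.

## 2 Background

Throughout, $G$ is a connected graph with vertex set $V$, with $n\ge2$ vertices and $m$ edges, and $\tau>0$ is fixed. Vertex sets are identified with induced subgraphs. Arithmetic operations and comparisons have unit cost.

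**Persistence diagrams.** Given $F:V\to\mathbb R$, fix a total order on $V$ compatible with $F$. The words "above" and "highest" refer to this order. The *death* $d(x)$ of a vertex $x$ is the largest $t$ such that $x$ is connected within $\{F\ge t\}$ to a vertex above it. It is $-\infty$ for the highest vertex. The *prominence* of $x$ is $F(x)-d(x)$.

The points $(F(x),d(x))$ of positive prominence form the diagram $\mathrm{Dgm}(F)$, which does not depend on the order. The bottleneck distance satisfies $d_b(\mathrm{Dgm}(F),\mathrm{Dgm}(F'))\le\|F-F'\|_\infty$ [18].

**ToMATo.** The algorithm processes the vertices from highest to lowest and partitions the processed vertices into *entries*. The *root* of an entry is its highest vertex.

- A vertex $x$ with no neighbor above it starts a new entry.
- Otherwise, $x$ joins the entry of its highest neighbor, and its other neighbors above it are scanned. The entry of each is merged with the current entry of $x$, unless both roots have value at least $F(x)+\tau$.

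This is [1, Algorithm 2]. The scanning order is unspecified there, and we scan from highest to lowest. The final entries are the *clusters*. Their roots are the *modes*, that is, the vertices of prominence at least $\tau$ [2]. Equivalently,

$$x\text{ is a mode}\iff x\text{ is the highest vertex of its component in }\{F>F(x)-\tau\}.\tag{1}$$

**Slices.** For $a\in\mathbb R^p$, let $\ell_a=\{a+t\mathbf 1:t\in\mathbb R\}$, where $\mathbf 1=(1,\dots,1)$. The *slice* of $f_1,\dots,f_p:V\to\mathbb R$ along $\ell_a$ is

$$F_a(x)=\min_i\,(f_i(x)-a_i).$$

The parameter $a$ ranges over a *box* $\Lambda$, that is, a product of compact intervals, some of which may be points. When $p=2$, a scalar $a$ stands for $(0,a)$, so that $F_a=\min(f_1,f_2-a)$.

**Decompositions.** An *interval* is a set $I\subseteq\mathbb R^p$ such that $r\le s\le t$ and $r,t\in I$ imply $s\in I$. Requiring connectedness would change nothing below. The *bar* of $I$ on $\ell_a$ is $\{t:a+t\mathbf 1\in I\}$. We identify it with the point given by its upper endpoint (birth) and its lower endpoint (death).

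**Definition 1.** A *decomposition* $\mathcal D$ is a family of intervals, and $\mathcal D|_a$ is the diagram formed by their bars on $\ell_a$. Its *error* on $\Lambda$ is $\sup_{a\in\Lambda}d_b(\mathcal D|_a,\mathrm{Dgm}(F_a))$.

MMA decompositions are of this kind, and are meant to have an error that vanishes with the spacing of the grid. The interleaving distance between two decompositions is that between the associated direct sums of interval modules, over any fixed field.

## 3 ToMAToRelay: Algorithm and Guarantees

### 3.1 The algorithm

We follow modes instead of bars. Take $p=2$ first. The key fact is that each vertex is a mode on a single interval of parameters $a$. When this interval ends, either the prominence of the vertex falls through $\tau$, or another vertex of the same peak overtakes it and becomes a mode. We call the second event a *relay*.

A *label* is a maximal chain of vertices linked by relays, and each cluster carries the label of its mode. The *share* of a label at a vertex $x$ is the fraction of $\Lambda$ on which the cluster of $x$ carries that label. Ties are broken symbolically, as explained in Appendix B.

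> **Algorithm 1: ToMAToRelay for two functions.**
> 1. Compute the interval on which each vertex is a mode, and all changes of the clusters, by two sweeps with a dynamic tree.
> 2. Link the intervals by relays to form the labels.
> 3. Accumulate the shares, and give each vertex a label of largest computed share.

The general case reduces to this one. Any two slices can be treated as a new pair of functions, and the slices of that pair are again slices of $f_1,\dots,f_p$:

$$\min(F_{a^0},F_a-c)=F_{\max(a^0,\,a+c\mathbf 1)}.\tag{2}$$

> **Algorithm 2: ToMAToRelay for $p$ functions.**
> 1. Fix $a^0\in\Lambda$ and number the clusters of $F_{a^0}$.
> 2. Draw independent uniform parameters $a\in\Lambda$. For each, run steps 1–2 of Algorithm 1 on $(F_{a^0},F_a)$ to carry the numbering to the clusters of $F_a$.
> 3. Give each vertex its most frequent number.

### 3.2 Theoretical guarantees

**Theorem 1 (Two functions).** *Let $f_1,f_2:V\to\mathbb R$ be arbitrary. Disregarding finitely many lines, the following hold.*

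*(i) Each vertex is a mode for an interval of values of $a$, possibly empty. The clusters of $F_a$ are the components of a subgraph $H_a\subseteq G$ that undergoes $O(m)$ edge insertions and deletions as $a$ runs over $\mathbb R$.*

*(ii) The intervals, the updates and the labels can be computed in time $O(m\log n)$. A set that is a cluster on every line of $\Lambda$ keeps the same label throughout $\Lambda$.*

*(iii) For any integer $k\ge1$, in time $O(km\log n)$ one can deterministically give every vertex a label whose share is within $1/(k+1)$ of the largest. The share is exactly the largest for every vertex that receives at most $k$ labels, and for every vertex that has a label of share greater than $1/2$.*

This covers the graph-tuning and outlier constructions of [1], since both use two functions.

For sparse graphs, the bound in (ii) is optimal in the comparison model. Indeed, take a star with a very low center, leaves of values $(c_i,-c_i)$, and large $\tau$. Its chain of relays sorts the numbers $c_i$.

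For general $p$ we need a description of modes that is insensitive to ties.

**Definition 2.** A *cap* of $F$ is a component $C$ of a set $\{F>h-\tau\}$ such that $\max_CF=h$. Its *summit* is $C\cap\{F=h\}$. A vertex $x$ is *anchored* to a summit $S$ if some component of a superlevel set contains $x$ and $S$ and meets no other summit.

Each summit contains exactly one mode, and a vertex anchored to the summit belongs to the cluster of that mode (Appendix A). Anchored vertices play the role of the cluster cores of [1, 2].

**Theorem 2 (Any number of functions).** *Assume that no point of $\mathrm{Dgm}(F_a)$, $a\in\Lambda$, has prominence exactly $\tau$.*

*(i) All lines of $\Lambda$ have the same number $N$ of clusters. The clusters of each line can be labelled bijectively by $1,\dots,N$ so that a vertex anchored on a line keeps its label on all nearby lines. This labelling is unique up to one global permutation. In particular, a vertex anchored on every line has the same label on all of them.*

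*(ii) The labelled clustering of any line can be computed in time $O(pn+m\log n)$.*

*(iii) For $0<\varepsilon<1$, Algorithm 2 with $O(\varepsilon^{-2}\log n)$ samples runs in time*
$$O\big((pn+m\log n)\,\varepsilon^{-2}\log n\big).$$
*With probability at least $1-1/n$, it gives every vertex a label whose share is within $\varepsilon$ of the largest.*

The hypothesis follows from the separation assumption (A1) of [1]. Suppose that no prominence lies in $[d_1,d_2]$ on an $\eta$-net of $\Lambda$. By stability, every $\tau\in(d_1+2\eta,d_2-2\eta)$ then qualifies. We need no lower bound on the distance between diagram points, as in their (A2), and the running time does not depend on the width of the gap.

For $p\ge3$ the hypothesis cannot simply be dropped. Consider slices $(\alpha,\gamma,\beta)$ on a three-vertex path, with $\alpha,\beta\in[0,1]$, $\gamma\in[-5,0]$ and $\tau=3$. The two ends are linked by a relay when $\gamma=0$, but they are distinct modes when $\gamma=-5$.

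## 4 Limits of Interval Decompositions

The next result shows that a better algorithm for decompositions could not have given Theorems 1 and 2.

**Theorem 3.**

*(i) **Non-existence.** There are three functions on the five-vertex path, and a box $\Lambda$, for which every decomposition has error at least $1/4$.*

*(ii) **Hardness.** Fix $0<\varepsilon<1/20$. Given a graph, three functions and a box, it is NP-hard to distinguish the case where some decomposition has error at most $\varepsilon$ from the case where all have error at least $1/5$.*

*(iii) **Instability.** There are pairs of functions $f^\theta$, $\theta\in[-1,1]$, on the five-vertex path, with $\|f^\theta-f^{\theta'}\|_\infty\le|\theta-\theta'|$, with the following property. For any choice of decompositions $\mathcal D_\theta$ of error at most $1/8$ on $[-1,1]$, there are arbitrarily close $\theta,\theta'$ such that $\mathcal D_\theta$ and $\mathcal D_{\theta'}$ are at interleaving distance at least $3/4$.*

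*(iv) **Size.** For every $k$, there are two functions on the path with $4k+1$ vertices for which every decomposition into polygonal intervals with error less than $1/4$ on $[0,k]$ has at least $k(k-1)/2$ corners.*

Rescaling makes the error in (i) and the jump in (iii) arbitrarily large. Statement (i) extends to $p>3$ by adding large constant functions. It also holds on an open set of inputs, since a perturbation of size $\eta$ lowers the bound by at most $\eta$.

Using finitely many lines does not help. By Lemma 5 and stability, a decomposition that is exact on an $\eta$-net has error at most $2\eta$.

In the examples for (i), (iii) and (iv), all diagram points have prominence at least $1$. Theorem 2 therefore applies to them with $\tau=1/2$.

Finally, even a small and exact decomposition can label the clusters incorrectly.

**Proposition 1.** *There is an input satisfying (A1) and (A2) of [1] on which every line gives the same three clusters, while ToMAToMP returns two.*

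*Proof.* Take the path $A,u_1,u_2,B,v_1,v_2,C$, with $\tau=1$, $\Lambda=[-3/2,3/2]$ and

$$f(A)=(0,2),\quad f(B)=(2,0),\quad f(C)=(1,1),\quad f(u_i)=(-10,-10),\quad f(v_i)=(-20,-20).$$

The peaks $A,B,C$ have heights $0$, $-a$ and $\min(1,1-a)$. The clusters are always $\{A,u_1\}$, $\{u_2,B,v_1\}$ and $\{v_2,C\}$.

The diagram has three points: one dying in the valley $u$, one dying in the valley $v$, and one that never dies. Their prominences and mutual distances are at least $10$. For a fine, evenly spaced family of lines, (A1) and (A2) therefore hold, and the optimal matchings follow these three types, which we call $u,v,\infty$. The clusters receive the following labels.

| $a$ | $(-3/2,-1)$ | $(-1,0)$ | $(0,1)$ | $(1,3/2)$ |
|---|---|---|---|---|
| cluster of $A$ | $u$ | $u$ | $v$ | $\infty$ |
| cluster of $B$ | $\infty$ | $v$ | $u$ | $u$ |
| cluster of $C$ | $v$ | $\infty$ | $\infty$ | $v$ |

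The first two clusters both elect $u$ and are merged. ∎

## 5 Conclusion

Clusters can be followed across diagonal lines in near-linear time, even on inputs where bars cannot be followed consistently at all. Our results are theoretical, and we have not benchmarked an implementation. Three questions remain open.

- Can the exact vote be computed in near-linear time when vertices receive many labels and have no majority?
- Is there a near-linear deterministic algorithm for three functions?
- How efficiently can the hypothesis of Theorem 2 be checked when $p\ge3$?

## A Details on ToMATo

We first describe the output of ToMATo without reference to its sequence of merges.

Let $y$ be a neighbor of $x$ lying above $x$. Call the pair $(x,y)$ *tall* if the component of $y$ among the vertices above $x$ contains a vertex of value at least $F(x)+\tau$. Otherwise call it *short*. Let $H$ be the spanning subgraph of $G$ whose edges are:

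- all short pairs;
- for each $x$ that has a tall pair, the tall pair $(x,y)$ with $y$ highest.

**Lemma 1.** *The clusters are the components of $H$. Moreover, a component of a superlevel set that contains exactly one mode lies in the cluster of that mode.*

*Proof.* While $x$ is processed, call an entry *high* if its root has value at least $F(x)+\tau$, and *low* otherwise. A high entry stays high at later steps. It is only ever merged with low entries, so its root stays a root and is a mode.

We prove by induction that the entries are the components of $H$ restricted to the processed vertices, and that each component of the processed subgraph of $G$ is either one entry or a union of high entries.

Suppose this holds before $x$ is processed. Then $(x,y)$ is tall exactly when the entry of $y$ is high. By the merging rule, $x$ is united with all adjacent low entries, with the first high entry in the scan, and with nothing else. These are exactly the connections that $H$ makes at $x$.

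If no adjacent entry is high, the new component of $x$ is one entry. Otherwise all its entries are high. This completes the induction.

In particular, a component of a superlevel set that is not a single entry contains two modes. This proves the second claim. ∎

Distinct caps are disjoint. Indeed, if caps $C,C'$ of heights $h\le h'$ meet, then $C'\subseteq C$, which forces $h=h'$ and $C=C'$. By (1), the modes are the highest vertices of the summits. Every choice of one vertex per summit is the set of modes for some compatible order. By Lemma 1, a vertex anchored to a summit lies in the cluster of its mode.

## B Proofs of Section 3

**Ties.** Let $p=2$. Call the numbers $f_2(y)-f_1(x)+c$, for $x,y\in V$ and $c\in\{0,\tau,-\tau\}$, *exceptional*. We assume that distinct triples $(x,y,c)$ give distinct numbers.

To enforce this, add independent infinitesimals to the $2n$ values, ordered by a fixed indexing, and subtract a larger infinitesimal from $\tau$. On all but finitely many lines, this only selects a compatible order for ToMATo. Comparisons still take constant time.

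Now consider the equations $F_a(x)=F_a(y)$ and $F_a(x)=F_a(y)+\tau$ with $x\ne y$. None holds at a non-exceptional $a$, and at most one holds at an exceptional $a$.

**A bottleneck formula.** For $s\in\mathbb R$, define a weighted graph $\Gamma_s$ on $\{f_1>s\}\cup\{*\}$ with two kinds of edges:

- each edge $uv$ of $G$ within $\{f_1>s\}$, with weight $\min(f_2(u),f_2(v))$;
- an edge $z*$ of weight $f_2(z)-\tau$ for each $z$ with $f_1(z)>s+\tau$.

Let $\beta_s(y)$ be the maximum, over paths from $y$ to $*$ in $\Gamma_s$, of the smallest weight on the path. It is $-\infty$ if there is no such path. The graph $\Gamma_s$ does not depend on $a$.

**Lemma 2.** *A vertex $y$ is connected within $\{F_a>s\}$ to a vertex of $\{F_a>s+\tau\}$ if and only if $a<\beta_s(y)-s$.*

*Proof.* A path lies in $\{F_a>s\}$ exactly when $f_1>s$ and $f_2>s+a$ along it. Its endpoint $z$ lies in $\{F_a>s+\tau\}$ exactly when $f_1(z)>s+\tau$ and $f_2(z)-\tau>s+a$. Together, these conditions say that the path followed by $z*$ lies in $\Gamma_s$ and has all its weights greater than $s+a$. ∎

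**Lemma 3.** *The set of modes changes only at exceptional parameters. Each change is of one of two kinds.*

*(a) One vertex enters or leaves the set, and its prominence on that line is exactly $\tau$.*

*(b) One vertex replaces another, and the two form a summit on that line. This is a relay.*

*Proof.* By (1), whether $u$ is a mode depends only on the order of the vertices and on the set $\{F_a>F_a(u)-\tau\}$. Both are locally constant at non-exceptional parameters.

Near a parameter where $F_a(x)=F_a(y)+\tau$, the order is constant and only the set belonging to $x$ changes. So only $x$ can change status. Its prominence is continuous there, because the order is constant. This gives (a).

Near a parameter where $F_a(x)=F_a(y)$, all the sets are constant, and those of $x$ and $y$ coincide. The order changes only by exchanging $x$ and $y$. A status can then change only if $x$ and $y$ are the two highest vertices of one component of their common set. This gives (b). ∎

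**Proof of Theorem 1.**

*(i)* Fix $x$ and put $a_x=f_2(x)-f_1(x)$. For non-exceptional $a<a_x$ we have $F_a(x)=f_1(x)$. Using Lemma 2 and (1), we obtain:

- a neighbor $y$ is above $x$ if and only if $f_1(y)>f_1(x)$ and $a<f_2(y)-f_1(x)$;
- $(x,y)$ is a tall pair if and only if $a<\beta_s(y)-s$, where $s=f_1(x)$;
- $x$ is not a mode if and only if $a<\beta_s(x)-s$, where $s=f_1(x)-\tau$.

For $a>a_x$, note that $F_a+a=\min(f_2,f_1+a)$. The same statements therefore hold with the two functions exchanged and $a$ replaced by $-a$.

On each side of $a_x$, the vertex $x$ is thus a mode on an interval adjacent to $a_x$. These two intervals together form one interval. Likewise, each pair $(x,y)$ is short on at most two intervals and tall on at most two intervals.

Let $H_a$ be the graph of Lemma 1 for $F_a$. It remains to count the changes in the highest tall neighbor of $x$. Draw the graph of $a\mapsto F_a(y)$ over the parameters where $(x,y)$ is tall, for every neighbor $y$. This gives $O(\deg x)$ segments of slope $0$ or $-1$. Between consecutive segment endpoints, the highest segment of each slope is fixed, and these two segments cross at most once. So the upper envelope has $O(\deg x)$ pieces. Summing over $x$ proves (i).

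*(ii)* We need $O(m)$ values $\beta_s(y)$, and we compute them in decreasing order of $s$. The graph $\Gamma_s$ then only grows, by $O(m)$ edges in total.

Maintain a maximum spanning forest of $\Gamma_s$: when a new edge closes a cycle, delete a lightest edge of that cycle. Then $\beta_s(y)$ is the smallest weight on the forest path from $y$ to $*$. Dynamic trees support linking, cutting, connectivity tests and path minima in amortized time $O(\log n)$ [13]. This sweep and its symmetric counterpart therefore take time $O(m\log n)$.

The envelope at $x$ is found in time $O(\deg x\cdot\log n)$ by a sweep with one priority queue per slope. By Lemma 3, a relay occurs exactly when the interval of one vertex ends where that of another begins. Sorting the endpoints thus gives the labels.

If a set is a cluster throughout $\Lambda$, any change of its mode changes the status of two vertices at once. Such a change is a relay, so the label is constant.

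*(iii)* Add to $H_a$ one node per label, and join each mode to its label. Every component that meets $V$ then contains exactly one label node. The edges have $O(m)$ lifetimes in total, and we treat each lifetime as a separate edge. Their endpoints cut $\Lambda$ into $O(m)$ slots. Build a balanced binary tree on the slots.

Consider a node with parameter range $R$. Call an edge *undecided* if it is present on some but not all slots of $R$. Each edge is undecided at no more than two nodes per level. A *block* of $R$ is a component of the graph of edges present throughout $R$. It is *active* if it contains an endpoint of an undecided edge. There are $O(m\log n)$ active blocks in the whole tree.

We compute the blocks of the root directly. To pass from $R$ to a child, we contract, in the graph of active blocks of $R$, the undecided edges that are present throughout the child. We record the label node of each resulting block, if it has one. This takes time linear in the number of undecided edges of $R$, so $O(m\log n)$ in total.

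All vertices of $V$ in a block have the same histogram of labels over $R$. An inactive block that meets $V$ is an entire component throughout $R$, so its histogram gives weight $|R|$ to its label node. The histogram of an active block that meets $V$ is the sum of the histograms of the two child blocks containing it. Hence $O(m\log n)$ additions, performed bottom-up, give the histograms of all vertices.

To perform each addition in time $O(k)$, we keep at most $k$ counters, as in [16]. Whenever a sum has more than $k$ positive counters, subtract the $(k+1)$-st largest from each, and discard those that are no longer positive. If the true weights are $w_j$, with total $W$, the stored weights $\hat w_j$ satisfy

$$0\le w_j-\hat w_j\le\frac{W-\sum_i\hat w_i}{k+1}.\tag{3}$$

Indeed, (3) is preserved by addition. Subtracting $c$ lowers each counter by at most $c$ and their sum by at least $(k+1)c$, so it also preserves (3).

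Return a label with the largest counter, or any label if no counter remains. By (3), its share is within $1/(k+1)$ of the best. If the vertex receives at most $k$ labels, no subtraction occurs and the answer is exact. Finally, if a label $j$ is not returned, then $\sum_i\hat w_i\ge2\hat w_j$, and (3) gives $w_j\le W/2$. So a majority label is always returned. ∎

Let $\Omega\subseteq\mathbb R^V$ be the set of functions that have no prominence equal to $\tau$.

**Lemma 4.** *Let $F\in\Omega$, and let $F'$ be sufficiently close to $F$. Then $F'\in\Omega$, each summit of $F'$ is contained in a summit of $F$, and this correspondence is a bijection. A vertex anchored to a summit of $F$ is anchored to the corresponding summit of $F'$.*

*Proof.* Take $F'$ close enough to preserve all strict inequalities between values of $F$. Require also that $2\|F-F'\|_\infty$ be less than the distance from $\tau$ to every prominence of $F$, including $0$.

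Every order compatible with $F'$ is then compatible with $F$. For such an order, the vertex at which a given vertex dies is the same for both functions. Prominences thus differ by at most $2\|F-F'\|_\infty$. It follows that $F'\in\Omega$, and that $F$ and $F'$ have the same modes for this order.

Hence every choice of one vertex per summit of $F'$ is also a choice of one vertex per summit of $F$. Varying one chosen vertex at a time gives the inclusions and the bijection. The last claim follows because every superlevel set of $F$ is a superlevel set of $F'$. ∎

**Proof of Theorem 2.**

*(i)* The bijections of Lemma 4 are given by inclusions, so they are compatible with one another. They make the set of pairs $(F,S)$, with $S$ a summit of $F$, into a covering space of $\Omega$. Its pullback along $a\mapsto F_a$ is a covering of the convex set $\Lambda$, and is therefore trivial.

Number its sheets $1,\dots,N$, and label each cluster by the sheet of the summit containing its mode. By Lemmas 1 and 4, anchored vertices keep their labels on nearby lines.

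Conversely, the vertices of a summit are anchored to it, by means of its cap. Any labelling with the stated property is therefore constant on sheets, which proves uniqueness. The last assertion follows from the connectedness of $\Lambda$.

*(ii)* Compute $F_{a^0}$ and $F_a$ in time $O(pn)$, and consider their slices (2). For $c\le0$, the parameter $\max(a^0,a+c\mathbf 1)$ lies in $\Lambda$. For $c\ge0$, it defines the same line as $\max(a^0-c\mathbf 1,a)$, which lies in $\Lambda$. Up to additive constants, which do not affect summits, the slices thus follow a path in $\Lambda$. This path is constant at $a^0$ for very negative $c$, and constant at $a$ for very large $c$.

The corresponding path of functions lies in the open set $\Omega$. By compactness, the perturbation used to break ties keeps it in $\Omega$ and does not change the transport of summits along it. Case (a) of Lemma 3 never occurs, so the chains of relays are exactly the lifts of the path to the covering. They carry the labels from $a^0$ to $a$. By Theorem 1(ii), they and the final clusters are computed in time $O(m\log n)$.

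*(iii)* There are at most $n^2$ pairs of a vertex and a label. With $q$ samples, Hoeffding's inequality shows that all empirical shares are within $\varepsilon/2$ of the true ones, except with probability at most $2n^2e^{-q\varepsilon^2/2}$. Take $q=\lceil2\varepsilon^{-2}\ln(2n^3)\rceil$ and apply (ii). ∎

## C Proofs of Section 4

All distances in this appendix are in the sup norm.

**Lemma 5.** *Suppose $\|a-a'\|\le\eta$ and the bar of an interval $I$ on $\ell_a$ is longer than $2\eta$. Then its endpoints differ by at most $\eta$ from those of the bar of $I$ on $\ell_{a'}$.*

*Proof.* We have $a+(t-\eta)\mathbf 1\le a'+t\mathbf 1\le a+(t+\eta)\mathbf 1$. So the second bar contains the interior of the first, shortened by $\eta$ at both ends. If the second extended more than $\eta$ beyond the first, it would also be longer than $2\eta$. The same inclusion with $a$ and $a'$ exchanged would then fail. ∎

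**Lemma 6.** *Let $(\Delta_a)$ be diagrams along a path of parameters, and suppose $d_b(\mathcal D|_a,\Delta_a)<1/4$ throughout.*

*(a) Let $P$ be a finite point of $\Delta_a$ that varies continuously along the path, has prominence at least $1$, and stays at distance at least $1/2$ from the other points. Then exactly one interval has its bar at distance less than $1/4$ from $P$, and it is the same interval along the whole path. We say that it carries $P$.*

*(b) If all points of the diagrams have prominence at least $2$, then the set of intervals matched to finite points is the same along the whole path.*

*Proof.* Choose a matching of cost less than $1/4$ on each line.

(a) The point $P$ is matched. Every other bar is either matched to another point or shorter than $1/2$. In both cases it is at distance more than $1/4$ from $P$. This gives uniqueness. By Lemma 5, the carrying interval is locally constant, hence constant.

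(b) Matched bars are longer than $3/2$ and unmatched bars are shorter than $1/2$. By Lemma 5, an interval cannot pass from one class to the other, nor from a finite bar to an infinite one. ∎

**Proof of Theorem 3(i).** List the values along the five-vertex path as

$$f_1=(20,20,10,0,15),\qquad f_2=(10,20,20,20,20),\qquad f_3=(20,0,10,20,20).$$

For $a=(0,-\theta,-\zeta)$ with $\theta,\zeta\in[-1,1]$, the slice is

$$F_a=\big(10+\theta,\ \zeta,\ 10+\min(0,\zeta),\ 0,\ 15\big).$$

Its diagram has one infinite point and the two finite points

$$\begin{cases}(10+\zeta,\,0)\ \text{ and }\ (10+\theta,\,\zeta)&\text{if }\zeta\le0,\\[2pt] (10+\min(\theta,0),\,\zeta)\ \text{ and }\ (10+\max(\theta,0),\,0)&\text{if }\zeta\ge0.\end{cases}$$

Their prominences are at least $8$. On the boundary of the square $[-1,1]^2$, their distance is at least $1/2$.

On each side $\zeta=\pm1$, the two deaths are constant and differ by $1$. Call the point with the larger death *upper* and the other *lower*. Now follow the upper point as $\zeta$ goes from $-1$ to $1$.

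- If $\theta=1$, it moves from $(9,0)$ to $(10,0)$ and then to $(10,1)$. It ends as the upper point.
- If $\theta=-1$, it moves from $(9,0)$ to $(10,0)$ and stays there. It ends as the lower point.

One turn around the square therefore exchanges the two points. If the error were less than $1/4$, Lemma 6(a) would give a single bar at distance less than $1/4$ from both points of one diagram. This is impossible. ∎

**Proof of Theorem 3(ii).** Three-colorability is NP-hard for planar graphs of maximum degree four [19]. Such a graph $\Gamma$ can be drawn in polynomial time, without crossings, along the edges of a grid of polynomial size [20]. Scale the drawing by $100$ and place it in $[0,L]^2$.

*Pieces.* Orient each edge $uv$ of $\Gamma$. In the middle of one grid edge of its route, mark three consecutive closed segments of length $10$. Removing them leaves one connected piece around each vertex of $\Gamma$, and we take its closure. Along the edge from $u$ to $v$ we then meet five pieces, to which we give the types

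$$A\ (\text{piece of }u),\qquad S,\qquad B,\qquad T,\qquad A\ (\text{piece of }v).$$

Consecutive pieces touch, and all other pairs of pieces are at distance at least $10$. For a piece $W$, let $\psi_W=\max(0,1-\operatorname{dist}(\cdot,W)/3)$. Let $\psi_A,\psi_S,\psi_B,\psi_T$ be the sums of these bumps by type. Pieces that do not touch have bumps with disjoint supports, so these sums are $1/3$-Lipschitz.

*Ideal diagrams.* At each point of the plane, consider the seven-vertex path with values

$$(\varphi_1,\dots,\varphi_7)=(4-\psi_A,\ \psi_S,\ 4-\psi_B,\ \psi_T,\ 4,\ 0,\ 5).$$

At most one peak is lowered, say by $\alpha$, and at most one valley is raised, say by $\gamma$. The finite diagram points are

$$\begin{cases}(4-\alpha,0),\ (4,\gamma),\ (4,0)&\text{if the two bumps have types }A\text{ and }T,\\ (4-\alpha,\gamma),\ (4,0),\ (4,0)&\text{otherwise.}\end{cases}\tag{4}$$

For a $1/3$-Lipschitz function $\varphi$ on the plane, put

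$$\tilde\varphi(a)=\varphi(a_2-a_1,a_3-a_1)-\tfrac13(a_1+a_2+a_3).$$

This function is non-increasing in each coordinate and satisfies $\tilde\varphi(a+t\mathbf 1)=\tilde\varphi(a)-t$. It is therefore $1$-Lipschitz. The set $E_\varphi=\{\tilde\varphi\ge0\}$ is a down-set, and it meets $\ell_a$ in $\{t\le\tilde\varphi(a)\}$.

Let $\Lambda=\{0\}\times[0,L]^2$, and let $\Delta_a$ be the diagram of the path with values $\tilde\varphi_j(a)$. It is given by (4) at the point $(a_2,a_3)$, up to a common shift of all coordinates.

*Realization by three functions.* Choose a rational grid in $\Lambda$ that is an $(\varepsilon/2)$-net. Replace the $j$-th vertex of the path by a clique with one vertex for each grid point $g$, of value $g+\tilde\varphi_j(g)\mathbf 1\in\mathbb R^3$. Join consecutive cliques completely. This graph has polynomial size.

On any line, its diagram is that of the seven-vertex path whose values are the maxima of $F_a$ on the cliques. The values of the $j$-th clique lie in $E_{\varphi_j}$, so the $j$-th maximum is at most $\tilde\varphi_j(a)$. The grid point nearest to $a$ shows that it is at least $\tilde\varphi_j(a)-\varepsilon$. Hence $d_b(\mathrm{Dgm}(F_a),\Delta_a)\le\varepsilon$ on $\Lambda$.

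*From a coloring to a decomposition.* Suppose $\Gamma$ is properly three-colored. Give the piece of each vertex its color, and give the three middle pieces of each edge $uv$ the color of $u$. For a color $c$, let $\alpha_c$ be the sum of its bumps of types $A,B$, and $\gamma_c$ the sum of its bumps of types $S,T$. Both are $1/3$-Lipschitz.

Take the three intervals $E_{4-\alpha_c}\setminus E_{\gamma_c}$, together with $E_{\varphi_7}$. Touching pieces have different colors exactly when their types are $A$ and $T$. By (4), the bars of these four intervals are exactly $\Delta_a$. The error is thus at most $\varepsilon$.

*From a decomposition to a coloring.* Suppose $\mathcal D$ has error less than $1/5$. Then $d_b(\mathcal D|_a,\Delta_a)<1/4$ on $\Lambda$. By Lemma 6(b), the same three intervals are matched to the finite points on all lines. Use them as colors.

Over a piece of type $A$ or $B$, exactly one point in (4) has birth $3$. Over a piece of type $S$ or $T$, exactly one has death $1$. This distinguished point varies continuously over the piece and is at distance at least $1$ from the others. By Lemma 6(a), a single interval carries it, and we color the piece by that interval.

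Where two pieces touch, (4) shows that their distinguished points coincide, except for the types $T,A$, where they differ. Along an edge $uv$, the first four pieces therefore have the same color and the fifth has another. So $\Gamma$ is three-colorable. ∎

**Proof of Theorem 3(iii).** With the functions from part (i), set $f^\theta=(\min(f_1,f_2+\theta),\,f_3)$. Its slice at $a=-\zeta$ is the one computed there.

By Lemma 6(b), for each $\theta$ the same two intervals of $\mathcal D_\theta$ are matched to the finite points for all $\zeta$. Call them *long*. Their bars on the line $\zeta=0$ contain $[2,8]$, so both intervals contain the square $[2,8]^2$.

Let $I_\theta$ be the long interval matched to the upper point at $\zeta=-1$. Its death at $\zeta=1$ is within $1/8$ of a number $\kappa(\theta)\in\{0,1\}$. By Lemma 6(a) and part (i), $\kappa(1)=1$ and $\kappa(-1)=0$. So there are arbitrarily close $\theta,\theta'$ with $\kappa(\theta)\ne\kappa(\theta')$.

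Let $M,M'$ be the modules of $\mathcal D_\theta,\mathcal D_{\theta'}$, with structure maps directed towards smaller coordinates. Suppose they are $\eta$-interleaved with $\eta<3/4$. This means that there are natural maps

$$\Phi_s:M_s\to M'_{s-\eta\mathbf 1},\qquad \Psi_s:M'_s\to M_{s-\eta\mathbf 1},$$

whose composites are the structure maps.

Put $I=I_\theta$ and $s=(6,6)$. The $(I,I)$ entry of $\Psi_{s-\eta\mathbf 1}\Phi_s$ is $1$. Hence there is $J\in\mathcal D_{\theta'}$ such that the component $\Phi^{JI}$ is nonzero at $s$ and the component $\Psi^{IJ}$ is nonzero at $s-\eta\mathbf 1$.

On any diagonal line on which $\Phi^{JI}$ is not zero, naturality gives

$$\operatorname{birth}(J)\ge\operatorname{birth}(I)-\eta,\qquad\operatorname{death}(J)\ge\operatorname{death}(I)-\eta.$$

The symmetric inequalities hold for $\Psi^{IJ}$. On the line $\zeta=0$, the bars of $I$ and $J$ are therefore within $\eta$ of each other, so $J$ is long.

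Both intervals now contain $[2,8]^2$. By naturality, $\Phi^{JI}$ and $\Psi^{IJ}$ are constant nonzero scalars on $[3,8]^2$. This square meets the lines $\zeta=\pm1$, so the deaths of $I$ and $J$ differ by at most $\eta$ on both lines.

On these two lines, a bar matched to the upper point and a bar matched to the lower point have deaths at least $3/4$ apart, whatever the values of $\theta,\theta'$. The line $\zeta=-1$ thus forces $J=I_{\theta'}$. The line $\zeta=1$ then forces $\kappa(\theta)=\kappa(\theta')$, a contradiction. ∎

**Proof of Theorem 3(iv).** Take the path

$$Y_k,\,y_k,\,\dots,\,Y_1,\,y_1,\,O,\,z_1,\,Z_1,\,\dots,\,z_k,\,Z_k,$$

with the following slice values for $a\in[0,k]$:

$$F_a(O)=0,\quad F_a(y_i)=-i,\quad F_a(Y_i)=k+i-a,\quad F_a(z_j)=-j-a,\quad F_a(Z_j)=k+j.$$

A constant value $c$ is realized by $f=(c,3k)$, and a value $c-a$ by $f=(3k,c)$.

Let $\mu_1(a)\le\dots\le\mu_{2k}(a)$ be the numbers $1,\dots,k,1+a,\dots,k+a$ in sorted order. The $r$-th valley has height $-\mu_r$. It attaches to the component of $O$ a peak of height $k-a+\mu_r$, which is at least as high as all the peaks attached before. So the finite diagram points are

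$$P_1=(0,-\mu_1),\qquad P_r=(k-a+\mu_{r-1},\,-\mu_r)\quad(2\le r\le2k).$$

They vary continuously and have prominence at least $1$. Births are non-decreasing in $r$, and deaths are non-increasing.

Among three consecutive $\mu$'s, two come from the same arithmetic progression, so $\mu_{r+1}-\mu_{r-1}\ge1$. Also, the births of $P_1$ and $P_2$ differ by at least $1$. The points are therefore at mutual distance at least $1/2$. By Lemma 6(a), they are carried on all of $[0,k]$ by distinct intervals $I_1,\dots,I_{2k}$.

For $1\le j<i\le k$, put $r=i+j-1$ and $a_0=i-j$. On $[a_0-1,a_0+1]$ we have $\mu_r(a)=\min(i,j+a)$, and hence

$$\mu_r(a_0-1)-2\mu_r(a_0)+\mu_r(a_0+1)=-1.$$

The death of $I_r$ differs from $-\mu_r$ by less than $1/4$, so it cannot be affine on this window. Thus $I_r$ has a corner on some line with $|a-a_0|<1$.

For fixed $r$, the integers $a_0$ are distinct and have the same parity, so these open windows are disjoint. The $k(k-1)/2$ pairs $(i,j)$ therefore give distinct corners. ∎
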